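# An optimally regular transport map for an arbitrary distribution with application in model-free subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A subsample can be selected without a model by mapping the data to the uniform distribution on a cube and pulling back a space-filling design. In one dimension the map is the distribution function, whose increment over an interval is the probability of that interval. The usual multivariate substitutes have no such property. We construct a map that does. For every atomless distribution $\mu$ on $\mathbb R^k$, every $d$ and every $\alpha\in(0,1)$, there is a continuous, almost everywhere one-to-one map $\phi$ that carries $\mu$ exactly to the uniform distribution on $[0,1]^d$ and satisfies
$$\|\phi(x)-\phi(y)\|\le C\sup_{s\ge\|x-y\|}\Big(\frac{\|x-y\|}{s}\Big)^{\alpha}\mu\{B(x,s)\}^{1/d},$$
with $C$ independent of $\mu$. At every point and for every Hölder exponent up to $\alpha$, this map is within a constant factor as regular as any other transport map. In particular, a transport map with Hölder exponent $\beta<1$ exists if and only if balls of radius $t$ have mass $O(t^{\beta d})$. The same holds for any target density bounded above and below on a convex body. We derive optimal grid matchings for arbitrary datasets, guarantees for subsampling, and a characterization of the sets that have a cube as a Hölder image.

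## 1 Introduction

In a subsampling problem, one observes $\{x_i\}_{i=1}^n$ and keeps $r\ll n$ points to stand in for the whole dataset. A method is called model-free when the selection does not depend on how the subsample will be analyzed. Zhang et al. (2022) proposed such a method, SPARTAN. It transports the sample to a uniform sample on a cube, places a space-filling design there, and returns the corresponding observations. The transport map plays the role of the distribution function $F$ in inverse transform sampling.

What the subsample inherits from the design depends on the regularity of the map. The analysis of Zhang et al. assumes a smooth density, bounded above and below on a convex set, and uses a bound on the derivative of the map. No such assumption is needed to describe the regularity of $F$. For every atomless $\mu$ on the line, $F(y)-F(x)=\mu([x,y])$, and no map to the uniform distribution can vary less over that interval. A model-free theory therefore raises the following question. *Does every multivariate distribution admit a transformation to uniformity that is as regular as its own ball probabilities allow?*

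Existing results fall into three classes.

The first concerns densities in equal dimensions. It includes the conditional transformation of Rosenblatt (1952), and the optimal transport map (Brenier, 1991; Caffarelli, 1992), which Chernozhukov et al. (2017) used to define ranks. It also includes solutions of the prescribed Jacobian equation (Dacorogna and Moser, 1990). For densities bounded above and below, Rivière and Ye (1996) and McMullen (1998) obtained Hölder homeomorphisms, with exponents that depend on the bounds. Bi-Lipschitz solutions need not exist (Burago and Kleiner, 1998; McMullen, 1998), and neither need Lipschitz ones (Dymond et al., 2018). For singular distributions an optimal transport map may not exist at all. For example, the quadratic optimal plan from a horizontal segment to a square spreads each point over a vertical segment.

The second class concerns a uniform source of lower dimension. Peano and Hilbert curves preserve measure and have the best exponent $1/d$ (Milne, 1980), which makes them useful in sampling (He and Owen, 2016). Arnold (2004, Problem 1988-5) asked for the best exponent of a map from a square onto a cube. Shchepin (2010) reached every exponent below $k/d$ for maps from $[0,1]^k$ onto $[0,1]^d$, and Stong (1998) attained $k/d$ for maps between integer lattices. These constructions use the self-similarity of the source.

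The third class concerns general sets. A theorem of Keleti et al. (2014) gives a $\beta$-Hölder map from a Borel set onto $[0,1]^d$ whenever its Hausdorff dimension strictly exceeds $\beta d$. It does not reach the critical exponent, and it does not transport a prescribed measure.

In this paper we answer the question in the whole range below Lipschitz regularity. The source is any atomless distribution, the two dimensions are arbitrary, and the transport is exact. The bound is local, and it loses neither an $\varepsilon$ in the exponent nor a logarithm. The range cannot be enlarged, because the Lipschitz statement is false. To our knowledge, even the global Hölder criterion is new for general measures. We claim no novelty for the bare existence of critical Hölder surjections between cubes.

## 2 Preliminaries

### 2.1 Wasserstein distances and space-filling designs

Let $\|\cdot\|$ be the Euclidean norm, $B(x,t)$ the closed ball, and $U_d$ the uniform distribution on $[0,1]^d$. For $1\le q\le\infty$, the distance $W_q(\sigma,\nu)$ is the smallest $L^q$ norm of $\|Y-Z\|$ over couplings with $Y\sim\sigma$ and $Z\sim\nu$.

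We measure the quality of a design $\mathcal S_r=\{s_i\}_{i=1}^r\subset[0,1]^d$ by $W_q(\mathcal S_r,U_d)$, identifying a list of points with its empirical distribution. The best possible order is $r^{-1/d}$. For $r=m^d$ it is attained by the *regular grid*, which consists of the centers of the $m^d$ congruent subcubes.

### 2.2 Transport maps

A Borel map $\psi$ is a *transport map* from $\mu$ to $\nu$ if $\psi_\#\mu=\nu$, that is, if $\psi(X)\sim\nu$ when $X\sim\mu$. We use two conditions.

- **Condition (a).** The source $\mu$ is a Borel probability measure on $\mathbb R^k$ without atoms.
- **Condition (b).** The target $\nu$ is a probability measure on a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior, and its density lies between $c^{-1}$ and $c$ on $\Omega$.

Under Condition (b), the absence of atoms is necessary for any transport map to exist. No continuity of the target density is assumed.

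**Definition 1.** The local oscillation of $\psi$ is $\operatorname{osc}(\psi;x,t)=\sup_{y\in B(x,t)}\|\psi(y)-\psi(x)\|$.

**Lemma 1.** *Under Condition (b), every transport map $\psi$ satisfies*
$$\operatorname{osc}(\psi;x,t)\ge\tfrac12c^{-1/d}\mu\{B(x,t)\}^{1/d}\qquad\text{for all }x\text{ and }t>0 .$$

Indeed, $\psi$ maps $B(x,t)$ into a ball of radius $\operatorname{osc}(\psi;x,t)$, whose $\nu$-mass is at most $c\{2\operatorname{osc}(\psi;x,t)\}^d$. We will show that, below Lipschitz regularity, this is the only obstruction.

## 3 Main algorithm

We build the map one scale at a time. At stage $j$, the distribution of $\phi_j(X)$ agrees with $\nu$ at resolution $K^{-j}$, where $K$ is a large fixed integer. The parameters are specified in the Supplemental Material.

> **Algorithm 1. Collapse and redistribute**
>
> *Step 1.* Let $\phi_0$ be constant. For $j=0,1,\ldots$, carry out Steps 2–4.
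>
> *Step 2.* Cover $\mathbb R^k$ by balls of small mass, with radii adapted to $\mu$. Choose a shell of small relative mass in each ball. Form a partition of unity $\{b_i\}$ that takes only the values $0$ and $1$ outside the shells.
>
> *Step 3.* Give each ball an independent random destination $Y_i$ near its current image. Choose the laws of the $Y_i$ so that, in expectation, the map $\sum_i b_iY_i$ gives the correct mass to every cell of side $K^{-j-1}$.
>
> *Step 4.* Choose an outcome in which all local masses are close to their expectations, and set $\phi_{j+1}=\sum_ib_iY_i$.
>
> *Step 5.* Return $\phi=\lim_j\phi_j$.

Outside the shells, the map collapses each piece to a point that can be placed freely. The shells are stretched between these points to keep the map continuous.

The difficulty is the mass in the shells. Making it negligible at the new resolution would require very thin shells, whose steep slopes would destroy the sharp exponent. We instead keep their relative width independent of $K$. Randomness spreads their mass so that its expectation fills at most half of each cell, and the collapsed pieces fill the remainder. Since the images of the shells depend on the destinations, Step 3 is a fixed-point problem.

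As a result, one stage improves the resolution by an arbitrarily large factor $K$, at a cost $L$ in the slope that does not depend on $K$. Any exponent below one leaves enough room to absorb $L$. The idea that such an exponent decouples distant scales comes from Assouad (1983). Naor and Neiman (2012) combined it with the Lovász local lemma to construct embeddings. We use the local lemma in Step 4, where a union bound would lose a logarithm.

## 4 Theoretical results

**Theorem 1.** *Let $k,d\ge1$ and $\alpha\in(0,1)$, and suppose Conditions (a) and (b) hold. There is a continuous map $\phi:\mathbb R^k\to\Omega$ that satisfies $\phi_\#\mu=\nu$, is one-to-one on a Borel set of $\mu$-measure one, and obeys*
$$\operatorname{osc}(\phi;x,t)\le C\sup_{s\ge t}\,(t/s)^{\alpha}\,\mu\{B(x,s)\}^{1/d}\qquad\text{for all }x\in\mathbb R^k,\ t>0. \tag{1}$$
*The constant $C$ depends only on $k,d,\alpha,c$ and $\Omega$.*

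The proof is given in the Supplemental Material. An injective Borel map has a Borel inverse on its image, so $\phi^{-1}(Z)\sim\mu$ when $Z\sim\nu$. For $\nu=U_d$, the maps $\phi$ and $\phi^{-1}$ therefore act as a distribution function and a quantile function.

To compare $\phi$ with other maps, define the pointwise Hölder constant and the pointwise mass constant by
$$H_\beta\psi(x)=\sup_{t>0}t^{-\beta}\operatorname{osc}(\psi;x,t),\qquad M_\beta(x)=\sup_{t>0}t^{-\beta}\mu\{B(x,t)\}^{1/d}.$$

**Corollary 1.** *For every $\beta\in(0,\alpha]$, every $x$, and every transport map $\psi$ from $\mu$ to $\nu$,*
$$H_\beta\phi(x)\le CM_\beta(x)\le 2c^{1/d}C\,H_\beta\psi(x).$$
*In particular, for $\beta\in(0,1)$, a $\beta$-Hölder transport map exists if and only if $\sup_{x,t}t^{-\beta d}\mu\{B(x,t)\}<\infty$.*

This follows from (1), Lemma 1, and the inequality $t^{-\beta}(t/s)^\alpha\le s^{-\beta}$ for $s\ge t$. The competitor $\psi$ may be tailored to the point and the exponent, while $\phi$ stays the same.

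When the target has at least one more dimension than the source, the entire modulus of continuity is optimal. Let $\kappa_\mu(t)=\sup_x\mu\{B(x,t)\}$ be the concentration function, and let $\omega_\psi(t)=\sup_x\operatorname{osc}(\psi;x,t)$.

**Corollary 2.** *Let $d>k$ and take $\alpha=k/d$. For every $t>0$ and every transport map $\psi$,*
$$\omega_\phi(t)\le 3C\kappa_\mu(t)^{1/d}\le 6c^{1/d}C\,\omega_\psi(t).$$

To see this, cover a ball of radius $s\ge t$ by at most $(3s/t)^k$ balls of radius $t$, and apply (1) and Lemma 1.

Theorem 1 also settles the critical case for sets. Let $\mathcal H^s$ denote Hausdorff measure.

**Corollary 3.** *Let $E\subset\mathbb R^k$ be a Borel set and $\beta\in(0,1)$. There is a $\beta$-Hölder map from $E$ onto $[0,1]^d$ if and only if $\mathcal H^{\beta d}(E)>0$.*

Necessity holds because $\mathcal H^d(\psi(E))\le C\mathcal H^{\beta d}(E)$ for a $\beta$-Hölder map $\psi$. Conversely, Frostman's lemma (Mattila, 1995, Theorem 8.8) gives a probability measure with compact support in $E$ and $\mu\{B(x,t)\}\le Ct^{\beta d}$. Apply Corollary 1 with $\nu=U_d$. The image of the support is compact and has full measure, so it is the cube.

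The restriction to exponents below one is necessary. For $k=d\ge2$, Dymond et al. (2018) proved that some positive continuous densities on the cube admit no Lipschitz transport map to $U_d$. Hence Theorem 1 fails for $\alpha=1$, and Corollary 2 fails for $d=k\ge2$. Corollary 3 fails for $\beta=1$, $k=2$, $d=1$, by an example of Vitushkin, Ivanov and Melnikov (see Keleti, 1995).

## 5 Application to subsampling

### 5.1 Matching an arbitrary dataset to a grid

Let $x_1,\ldots,x_n\in\mathbb R^k$ be distinct, and let $n(t)$ be the largest number of them in a set of diameter at most $t$. No sampling model is assumed.

**Theorem 2.** *Let $d>k$ and $n=m^d\ge2$. There is a bijection $\pi$ from the data onto the regular grid such that*
$$\|\pi(x_i)-\pi(x_j)\|\le C\{n(\|x_i-x_j\|)/n\}^{1/d}\qquad\text{for all }i,j,$$
*where $C$ depends only on $k$ and $d$. Conversely, for every bijection and every $t$ with $n(t)\ge2$, two observations at distance at most $t$ have images at least $\frac12\{n(t)/n\}^{1/d}$ apart.*

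For $r=b^d$ with $b$ dividing $m$, the grid splits into $n/r$ translates of a grid of spacing $1/b$. Choose one at random and pull it back by $\pi$. Every observation is selected with probability $r/n$, and any two selected observations satisfy $n(\|x_i-x_j\|)\ge C^{-d}n/r$.

This separation is optimal up to the constant. If a scheme with equal inclusion probabilities never selects two points within distance $t$, then $n(t)r/n\le1$. The same matching serves all these values of $r$.

### 5.2 Transferring a design to the data

We now use Theorem 1 in the other direction. Let $x_1,\ldots,x_n\in\Omega\subset\mathbb R^d$ have empirical distribution $P_n$, and let $\widehat\nu$ be a pilot estimate satisfying Condition (b). For $k<d$, Corollary 1 gives a transport map $T$ from $U_k$ to $\widehat\nu$ with the best possible Hölder exponent $k/d$.

**Theorem 3.** *For any design $\mathcal S_r\subset[0,1]^k$, let $x_i^*$ be an observation nearest to $T(s_i)$, with repetitions allowed. Let $P_r^*$ be the empirical distribution of $\{x_i^*\}_{i=1}^r$. For every $q\in[1,\infty]$,*
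$$W_q(P_r^*,P_n)\le C\,W_q(\mathcal S_r,U_k)^{k/d}+2W_\infty(P_n,\widehat\nu),$$
*where $C$ depends only on $k,d,c$ and $\Omega$.*

Suppose the data are independent draws from a distribution satisfying Condition (b). Use a histogram whose cells have volume a large multiple of $\log n/n$ and diameter $O\{(\log n/n)^{1/d}\}$. By Chernoff's bound, it satisfies Condition (b) with constant $2c$ with probability tending to one. Its $W_\infty$ distance from $P_n$ is at most the largest cell diameter. Thus every design of optimal order yields a subsample with error $O_p(r^{-1/d})$, for all $r\le n/\log n$. The order $r^{-1/d}$ itself is classical. Here one map attains it for all such designs, without smoothness of the density.

## 6 Discussion

We have shown that ball probabilities determine, up to a constant and at every point, the best Hölder regularity of a transformation to uniformity. This holds for singular and multifractal distributions as well as for densities.

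The map does not minimize a transport cost, and it is in general not a homeomorphism. When $k<d$ it cannot be one. Algorithm 1 is an existence construction with large constants, and we make no claim about its running time or about rates for kernel density estimation. Finding an efficient version remains open, as does characterizing the distributions that admit a Lipschitz transformation.

---

# Supplemental Material

## A Normalization and notation

Every convex body is bi-Lipschitz homeomorphic to a cube, and such a homeomorphism changes volumes by bounded factors. After changing $c$, we may therefore take $\Omega=[0,1]^d$. In Sections A–C, distances in the target, including those defining $W_\infty$, use the maximum norm $|\cdot|$.

When $1/\ell$ is an integer, partition $[0,1]^d$ into *cells* of side $\ell$. They are half-open except at the upper faces of the cube, and are indexed by integer vectors. For a union $E$ of cells, let $E^{[n]}$ be the union of the cells whose index differs from that of some cell of $E$ by at most $n$ in each coordinate. It contains every point of the cube within distance $n\ell$ of a point of $E$. For a single cell $Q$, the set $Q^{[n]}$ is a convex box of at most $(2n+1)^d$ cells.

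Given Borel sets $A_0,A_1\subset\mathbb R^k$ and a map $f:\mathbb R^k\to[0,1]^d$, define the overlap
$$\mathcal O_\ell(f)=\sum_Q\big\{\mu(A_0\cap f^{-1}Q^{[8]})\,\mu(A_1\cap f^{-1}Q^{[8]})\big\}^{1/2}.$$
By the Cauchy–Schwarz inequality, $\mathcal O_\ell(f)\le17^d$. The overlap is used only to prove injectivity.

## B Essential lemmas

Lemma S1 is the weighted form of Hall's marriage theorem. Lemma S2 is the inequality of McDiarmid (1989), which extends to countably many variables by martingale convergence. Lemma S3 is the Lovász local lemma with all weights equal to $1/(2J)$, together with the bound on the conditional distribution in Haeupler et al. (2011), applied to the events $\{V>v\}$. Lemma S4 is due to Kakutani (1941). We prove the remaining two lemmas.

**Lemma S1.** *Let $\sigma$ and $\lambda$ be nonnegative measures of equal total mass on the cells of a grid. Suppose $\sigma(E)\le\lambda(E^{[n]})$ for every union $E$ of cells. Then there is a stochastic matrix $\Pi$ with $\Pi(Q,Q')=0$ unless $Q'\subset Q^{[n]}$, and with $\sum_Q\sigma(Q)\Pi(Q,Q')=\lambda(Q')$ for all $Q'$.*

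**Lemma S2.** *Let $H$ be a bounded function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\Pr(|H-\mathrm EH|>u)\le2\exp(-2u^2/\sum_ic_i^2)$.*

**Lemma S3.** *Consider finitely many events determined by independent variables. Suppose each has probability at most $1/(4J)$ and shares variables with at most $J$ of the events. Then the event $\mathcal G$ that none occurs has positive probability. Moreover, $\mathrm E(V\mid\mathcal G)\le2\mathrm EV$ for every nonnegative function $V$ of the variables that shares variables with at most $J$ of the events.*

**Lemma S4.** *A correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.*

The next lemma compares an error with the size of a boundary, in the manner of Laczkovich (1992).

**Lemma S5.** *Let $\sigma$ and $\lambda$ be measures on the cells of a grid, with $\lambda(Q)\ge m>0$ for every cell. Suppose $\sigma-\lambda=\sum_h\varepsilon_h$, where each $\varepsilon_h$ has total mass zero and is carried by a box $R_h$ of cells. Suppose each cell lies in at most $J$ of the boxes, and $|\varepsilon_h(G)|\le m/J$ for every union $G$ of cells. Then $\sigma(G)\le\lambda(G^{[1]})$ for every such $G$.*

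*Proof.* We have $\varepsilon_h(G)=0$ unless $R_h$ meets both $G$ and its complement. In that case $R_h$ contains a cell of $G^{[1]}\setminus G$. If there are $b$ such cells, at most $Jb$ terms are nonzero. Hence $\sigma(G)-\lambda(G)\le bm\le\lambda(G^{[1]}\setminus G)$. ∎

The last lemma carries out one stage of Algorithm 1.

**Lemma S6.** *There are constants $L$ and $K_0\ge8$, depending only on $(k,d,c)$, such that for every integer $K\ge K_0$ there is $a=a(k,d,c,K)\in(0,1/2]$ with the following property. Let $1/\ell$ be a positive integer, $\rho:\mathbb R^k\to(0,\infty)$ be 1-Lipschitz, $f:\mathbb R^k\to[0,1]^d$ be continuous, and $A_0,A_1$ be Borel sets. Assume that*

- *(H1) $W_\infty(f_\#\mu,\nu)\le2\ell$;*
- *(H2) $|f(y)-f(x)|\le\ell$ whenever $\|y-x\|\le\rho(x)$;*
- *(H3) every ball $B(x,\rho(x)/2)$ has mass at most $a\ell^d$ and meets at most one of $A_0,A_1$.*

*Then there is a continuous $g:\mathbb R^k\to[0,1]^d$ such that*

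- *(C1) $|g-f|\le6\ell$ everywhere;*
- *(C2) $|g(y)-g(x)|\le L\ell\|y-x\|/\rho(x)$ whenever $\|y-x\|\le\rho(x)/2$;*
- *(C3) $W_\infty(g_\#\mu,\nu)\le2\ell/K$;*
- *(C4) $\mathcal O_{\ell/K}(g)\le\mathcal O_\ell(f)/2$.*

*Proof.* Cells of side $\ell$ are called *coarse* and denoted by $Q$. Cells of side $\ell/K$ are called *fine* and denoted by $F$. Enlargements of fine cells are taken in the fine grid. Set
$$N=33^k,\qquad C_1=9^dcN,\qquad C_2=2c^2(N+1)^d,\qquad \eta=17^{-2d}/288 .$$
Fix an integer $M\ge6\cdot11^dcC_1C_2/\eta$, and put $L=336N^2M$ and $K_0=(16d+17)C_2/\eta^2$. None of these constants depends on $K$.

**Step 1: a partition of unity.** Choose a maximal family of disjoint balls $B(z_i,\rho_i/20)$, where $\rho_i=\rho(z_i)$. It is countable. For every $x$, maximality gives an $i$ with $\|x-z_i\|\le\{\rho(x)+\rho_i\}/20$, and hence $\|x-z_i\|\le2\rho_i/19$. So the balls $B(z_i,\rho_i/4)$ cover $\mathbb R^k$.

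Let $B_i=B(z_i,\rho_i/2)$. If $x\in B_i$, then $2\rho(x)/3\le\rho_i\le2\rho(x)$. The corresponding disjoint balls have radii at least $\rho(x)/30$ and lie in $B(x,11\rho(x)/10)$. Comparing volumes, each point lies in at most $N$ of the $B_i$.

Divide $\{x:\rho_i/4<\|x-z_i\|\le\rho_i/2\}$ into $M$ half-open shells of equal width. One of them, $S_i$, satisfies
$$\mu(S_i\cap A)\le3\mu(B_i\cap A)/M\qquad\text{for each }A\in\{\mathbb R^k,A_0,A_1\},$$
because each requirement excludes fewer than $M/3$ shells. Let $\chi_i$ equal $1$ on the ball enclosed by $S_i$, equal $0$ beyond $S_i$, and be affine in the radius across $S_i$. Define
$$b_i=\chi_i\prod_{h<i}(1-\chi_h),\qquad S=\bigcup_iS_i,\qquad D_i=\{x\notin S:b_i(x)=1\}.$$
Then $\sum_ib_i=1$, each $b_i$ vanishes outside $B_i$, and the sets $D_i$ partition $\mathbb R^k\setminus S$.

By (H2), each $f(B_i)$ has diameter at most $2\ell$. So for a union $E$ of coarse cells, any $B_i$ that meets $f^{-1}E$ lies in $f^{-1}E^{[2]}$. For the three sets $A$ above, this gives
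$$\mu(S\cap A\cap f^{-1}E)\le(3N/M)\,\mu(A\cap f^{-1}E^{[2]}). \tag{S1}$$
By (H1), $\mu(f^{-1}Q^{[2]})\le\nu(Q^{[4]})\le9^dc\ell^d$. Consequently,
$$\sum_{i:\,B_i\cap f^{-1}Q\ne\emptyset}\mu(B_i)\le C_1\ell^d,\qquad \mu(S\cap f^{-1}Q)\le3C_1\ell^d/M. \tag{S2}$$

The *type* $Q(i)$ of an index is the coarse cell containing $f(z_i)$. Its *label* $e(i)$ is $0$ if $B_i$ meets $A_0$, and $1$ otherwise. By (H3), a ball that meets $A_e$ has label $e$. Let $w_Q^e$ be the total mass of the $D_i$ of type $Q$ and label $e$, and let $w_Q=w_Q^0+w_Q^1$.

We will take
$$g(x)=\sum_ib_i(x)Y_i,$$
where each $Y_i$ is the center of a fine cell in $Q(i)^{[4]}$. If $f(x)\in Q$ and $x\in B_i$, then $Q(i)\subset Q^{[1]}$ and $Y_i\in Q^{[5]}$. By convexity,
$$g(f^{-1}Q)\subset Q^{[5]}, \tag{S3}$$
which gives (C1).

Now let $\|y-x\|\le\rho(x)/2$. At most $2N$ balls $B_i$ contain $x$ or $y$. For these, $\rho_i\ge\rho(x)/3$, the Lipschitz constant of $\chi_i$ is at most $12M/\rho(x)$, and $|Y_i-f(x)|\le7\ell$. Therefore
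$$|g(y)-g(x)|=\Big|\sum_i\{b_i(y)-b_i(x)\}\{Y_i-f(x)\}\Big|\le(2N)^2\,\frac{12M\|y-x\|}{\rho(x)}\,7\ell .$$
This is (C2), and it implies continuity. Both (C1) and (C2) hold for every choice of the $Y_i$.

**Step 2: a family of laws for the destinations.** For $\theta\in[0,1]$, let $\bar\theta$ be the nearest point of $[\eta,1-\eta]$. Define probability densities $h_\theta^0,h_\theta^1$ on $[0,1]$ as follows. If $\theta\le1/2$, let $h^0_\theta$ be uniform on $[0,\bar\theta]$. If $\theta>1/2$, let $h^1_\theta$ be uniform on $[\bar\theta,1]$. In either case, define the other density by
$$\theta h_\theta^0+(1-\theta)h_\theta^1=1. \tag{S4}$$
Both densities lie between $0$ and $1/\eta$, and both depend continuously on $\theta$ in $L^1$. They also satisfy
$$\int_{\bar\theta}^1h_\theta^0\le\eta,\qquad\int_0^{\bar\theta}h_\theta^1\le\eta. \tag{S5}$$

Let $\mathcal K$ be the set of pairs $(\Pi,\tau)$ in which $\Pi$ is a stochastic matrix on the coarse cells with $\Pi(Q,Q')=0$ unless $Q'\subset Q^{[4]}$, and $\tau$ is a measure on the fine cells with $0\le\tau(F)\le\nu(F)/2$. This set is nonempty, compact, convex and finite-dimensional. The measure $\tau$ is a guess for the expected image of the shells.

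Given $(\Pi,\tau)\in\mathcal K$, put $\lambda=\nu-\tau$ and
$$\theta_Q=\min\Big\{1,\ \sum_{Q'}w^0_{Q'}\Pi(Q',Q)\big/\lambda(Q)\Big\}.$$
List the fine cells of $Q$ in lexicographic order. Assign them consecutive subintervals $I_F$ of $[0,1]$, of lengths $\lambda(F)/\lambda(Q)\le2c^2K^{-d}$. Let the $Y_i$ be independent, with
$$\Pr(Y_i=\text{center of }F)=\Pi(Q(i),Q)\int_{I_F}h_{\theta_Q}^{e(i)}\qquad(F\subset Q). \tag{S6}$$
These probabilities are at most $2c^2\eta^{-1}K^{-d}$, and they are continuous in $(\Pi,\tau)$.

For each $x$, some $b_i(x)$ is at least $1/N$. Given the other destinations, the event $g(x)\in F$ confines $Y_i$ to a cube of side at most $N\ell/K$. Such a cube contains at most $(N+1)^d$ centers. Hence
$$\Pr\{g(x)\in F\}\le C_2\eta^{-1}K^{-d}\qquad\text{for all }x\text{ and }F. \tag{S7}$$

**Step 3: making the expectation exact.** Define the expected images of the shells by
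$$\tau'_Q(F)=\int_{S\cap f^{-1}Q}\Pr\{g(x)\in F\}\,d\mu(x),\qquad\tau'=\sum_Q\tau_Q' .$$
They are continuous in $(\Pi,\tau)$ by dominated convergence. By (S2), (S3), (S7) and the choice of $M$,
$$\tau'(F)\le11^d\,\frac{3C_1\ell^d}{M}\,\frac{C_2}{\eta K^d}\le\frac{(\ell/K)^d}{2c}\le\frac{\nu(F)}2 .$$
Put $\lambda'=\nu-\tau'$. We claim that there is $\Pi'$ with $(\Pi',\tau')\in\mathcal K$ and
$$\sum_{Q'}w_{Q'}\Pi'(Q',Q)=\lambda'(Q)\qquad\text{for all }Q. \tag{S8}$$

By (H1), there is a coupling of $X\sim\mu$ and $Z\sim\nu$ with $|f(X)-Z|\le2\ell$. Set
$$\sigma=\Pr(X\notin S,\ Z\in\cdot\,),\qquad\nu_Q=\Pr(X\in S\cap f^{-1}Q,\ Z\in\cdot\,).$$
Then $\sigma-\lambda'=\sum_Q(\tau_Q'-\nu_Q)$. Each summand has total mass zero and is carried by $Q^{[5]}$. Its value on any union of cells is at most $3C_1\ell^d/M\le11^{-d}\ell^d/(2c)$ in absolute value. Since $\lambda'(Q)\ge\ell^d/(2c)$, Lemma S5 applies on the coarse grid with $J=11^d$.

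Let $E$ be a union of coarse cells. If $X\in D_i$ and $Q(i)\subset E$, then $Z\in E^{[3]}$. Thus
$$\sum_{Q\subset E}w_Q\le\sigma(E^{[3]})\le\lambda'(E^{[4]}).$$
Both $w$ and $\lambda'$ have total mass $1-\mu(S)$, so Lemma S1 proves the claim.

Associate with $(\Pi,\tau)$ the set of all pairs $(\Pi',\tau')\in\mathcal K$ satisfying (S8), where $\tau'$ is the measure just defined. This correspondence has nonempty convex values and a closed graph. By Lemma S4 it has a fixed point, which we use from now on.

At the fixed point $\tau'=\tau$. By (S8), the sets $D_i$ of labels $0$ and $1$ send expected masses $\theta_Q\lambda(Q)$ and $(1-\theta_Q)\lambda(Q)$ to $Q$. By (S4) and (S6), together they send expected mass $\lambda(F)$ to each $F\subset Q$. Adding the shells gives
$$\mathrm E\,\mu(g^{-1}F)=\lambda(F)+\tau(F)=\nu(F)\qquad\text{for every fine cell }F. \tag{S9}$$

**Step 4: controlling all cells at once.** For a union $G$ of fine cells, let
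$$\varepsilon_Q(G)=\mu(f^{-1}Q\cap g^{-1}G)-\mathrm E\,\mu(f^{-1}Q\cap g^{-1}G).$$
This signed measure has total mass zero and is carried by $Q^{[5]}$. Put $\delta=c^{-1}(11K)^{-d}$, and let $\mathcal B_Q$ be the event that $|\varepsilon_Q(G)|>\delta\ell^d$ for some $G$.

Changing $Y_i$ changes $\varepsilon_Q(G)$ by at most $\mu(B_i)$, and has no effect unless $B_i$ meets $f^{-1}Q$. By (H3) and (S2), the squares of these bounds sum to at most $aC_1\ell^{2d}$. Lemma S2 and a union bound over $G\subset Q^{[5]}$ give
$$\Pr(\mathcal B_Q)\le2^{1+(11K)^d}\exp\{-2\delta^2/(aC_1)\}.$$
Choose $a\le1/2$ so small that this is at most $1/(4\cdot17^d)$.

Regard all the $Y_i$ of one type as a single variable. The event $\mathcal B_Q$ depends only on the types in $Q^{[1]}$, so it shares variables with at most $5^d$ of the events. By Lemma S3 with $J=17^d$, the event $\mathcal G$ that no $\mathcal B_Q$ occurs has positive probability.

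By (S9), $g_\#\mu-\nu=\sum_Q\varepsilon_Q$ on the fine cells. On $\mathcal G$, apply Lemma S5 to the fine grid with $m=(\ell/K)^d/c$ and $J=11^d$. It gives $g_\#\mu(G)\le\nu(G^{[1]})$ for every union $G$ of fine cells. Lemma S1 then couples $g_\#\mu$ and $\nu$ so that paired points lie in equal or adjacent fine cells. Hence (C3) holds on $\mathcal G$.

**Step 5: reducing the overlap.** Fix $Q$, and put
$$m_e=\mu(A_e\cap f^{-1}Q^{[8]}),\qquad u_e(F)=\mathrm E\,\mu(A_e\cap g^{-1}F^{[8]})\quad(F\subset Q).$$
Since $K\ge8$, we have $F^{[8]}\subset Q^{[1]}$. By (S3), only points of $f^{-1}Q^{[6]}$ contribute to $u_e(F)$. Each target point lies in at most $17^d$ sets $F^{[8]}$, so
$$\sum_{F\subset Q}u_e(F)\le17^dm_e. \tag{S10}$$

Choose a fine cell $F_*\subset Q$ whose interval contains $\bar\theta_Q$. Call $F\subset Q$ *exceptional* if $F^{[8]}\not\subset Q$, or if its first index is within $8$ of that of $F_*$. There are at most $(16d+17)K^{d-1}$ exceptional cells. Call any other cell *left* or *right* according as its first index is smaller or larger than that of $F_*$.

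If $F$ is a right cell, all cells of $F^{[8]}$ have their intervals in $[\bar\theta_Q,1]$. A point of $A_0\setminus S$ is mapped to a destination of label $0$. By (S5) and (S6), it reaches the union of these cells with probability at most $\eta$. By (S1), the contributing points of $A_0\cap S$ have mass at most $3Nm_0/M\le\eta m_0$. The same reasoning applies to $A_1$ and the left cells. Thus
$$\sum_{F\text{ right}}u_0(F)\le2\eta\,17^dm_0,\qquad\sum_{F\text{ left}}u_1(F)\le2\eta\,17^dm_1 .$$
By (S7) and $K\ge K_0$,
$$\sum_{F\text{ exceptional}}u_0(F)\le17^d\,\frac{(16d+17)C_2}{\eta K}\,m_0\le\eta\,17^dm_0 .$$

Let $V_Q$ be the contribution of the cells $F\subset Q$ to $\mathcal O_{\ell/K}(g)$. Apply the Cauchy–Schwarz inequality first to the expectation and then within each of the three classes. With (S10), this gives
$$\mathrm EV_Q\le\sum_{F\subset Q}\{u_0(F)u_1(F)\}^{1/2}\le3\cdot17^d(2\eta\,m_0m_1)^{1/2}=\tfrac14(m_0m_1)^{1/2}.$$
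The variable $V_Q$ depends only on the types in $Q^{[7]}$, so it shares variables with at most $17^d$ of the events in Step 4. Lemma S3 and summation over $Q$ give
$$\mathrm E\{\mathcal O_{\ell/K}(g)\mid\mathcal G\}\le\mathcal O_\ell(f)/2.$$
Some outcome in $\mathcal G$ therefore satisfies (C4). ∎

## C Proof of Theorem 1

Since $\alpha<1$ and $L$ does not depend on $K$, we can fix an integer $K\ge K_0$ with
$$LK^{-1/\alpha}\le K^{-1}. \tag{S11}$$
Let $a$ be given by Lemma S6, and put $\ell_j=K^{-j}$ for $j\ge0$.

**The radii.** Call a ball $B=B(z,s)$ *$j$-heavy* if $\mu(B)\ge a\ell_j^d$. For such a ball let $v_j(B)=\{a\ell_j^d/\mu(B)\}^{1/(\alpha d)}\le1$. Define
$$\rho_j(x)=\inf\{\|x-z\|+s\,v_j(B):\ B=B(z,s)\text{ is }j\text{-heavy}\}.$$
Heavy balls exist because $a\le1/2$, so $\rho_j$ is finite and 1-Lipschitz.

The radii of $j$-heavy balls are bounded away from zero. Otherwise there would be a sequence of such balls with radii tending to zero. Since their masses are bounded below, some point would lie in infinitely many of them, and that point would be an atom. As $v_j\ge(a\ell_j^d)^{1/(\alpha d)}$, it follows that $\rho_j>0$.

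The ball $B(x,\rho_j(x)/2)$ is not $j$-heavy, since otherwise $\rho_j(x)\le\rho_j(x)/2$. This is the mass requirement in (H3).

If $B=B(z,s)$ is $j$-heavy, then $B'=B(x,s+\|x-z\|)$ contains $B$, is $(j+1)$-heavy, and has $v_{j+1}(B')\le K^{-1/\alpha}v_j(B)$. Using $v_j(B)\le1$ and taking the infimum over $B$, we obtain
$$\rho_{j+1}(x)\le K^{-1/\alpha}\rho_j(x). \tag{S12}$$

**The sets to be separated.** List the pairs of disjoint closed balls with rational centers and radii, repeating each pair infinitely often. By (S12), $\rho_j\to0$ uniformly on bounded sets. A ball $B(x,\rho_j(x)/2)$ containing $y$ has diameter at most $2\rho_j(y)$. Hence each pair satisfies the second requirement in (H3) for all large $j$.

Choose disjoint blocks of consecutive stages such that the $m$th block has length $m$ and the $m$th pair satisfies this requirement throughout it. Use that pair as $(A_0,A_1)$ during the block. At all other stages take $A_0=A_1=\emptyset$.

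**The iteration.** A constant map $\phi_0$ satisfies (H1) and (H2) for $(\ell_0,\rho_0)$. Given $\phi_j$, obtain $\phi_{j+1}$ from Lemma S6. Conclusion (C3) is (H1) for the next stage. If $\|y-x\|\le\rho_{j+1}(x)$, then (C2), (S12) and (S11) give
$$|\phi_{j+1}(y)-\phi_{j+1}(x)|\le L\ell_jK^{-1/\alpha}\le\ell_{j+1},$$
which is (H2) for the next stage. The iteration therefore continues indefinitely.

By (C1) and $K\ge8$, the maps converge uniformly to a continuous $\phi$, with $|\phi-\phi_j|\le7\ell_j$. Thus $W_\infty(\phi_\#\mu,\nu)\le9\ell_j$ for every $j$, and $\phi_\#\mu=\nu$.

**The oscillation bound.** We have $|\phi(y)-\phi(x)|\le15\ell_j$ whenever $\|y-x\|\le\rho_j(x)$. Given $x$ and $t>0$, let $j$ be the smallest index with $\rho_j(x)<t$. Then
$$\sup_{y\in B(x,t)}|\phi(y)-\phi(x)|\le15K\ell_j, \tag{S13}$$
by the bound at stage $j-1$ if $j\ge1$, and trivially if $j=0$.

Since $\rho_j(x)<t$, there is a $j$-heavy ball $B=B(z,s)$ with $\|x-z\|+sv<t$, where $v=v_j(B)$. The radius $s'=t/v$ is at least $t$, and $B(x,s')$ contains $B$. Hence
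$$(t/s')^\alpha\mu\{B(x,s')\}^{1/d}\ge v^\alpha\mu(B)^{1/d}=a^{1/d}\ell_j .$$
Together with (S13), this proves (1) on the cube with $C=15\sqrt d\,Ka^{-1/d}$.

**Injectivity.** Fix a pair $(A_0,A_1)$ from the list, and let $\sigma_e=\phi_\#(\mu|_{A_e})$. Suppose it is the $m$th pair, and let $\phi_j$ be the map at the end of the $m$th block. By (C4), $\mathcal O_{\ell_j}(\phi_j)\le17^d2^{-m}$. Since $\phi^{-1}Q\subset\phi_j^{-1}Q^{[7]}$ for cells of side $\ell_j$,
$$(\sigma_0\wedge\sigma_1)([0,1]^d)\le\sum_Q\{\sigma_0(Q)\sigma_1(Q)\}^{1/2}\le17^d2^{-m}.$$
The pair occurs for arbitrarily large $m$, so $\sigma_0$ and $\sigma_1$ are mutually singular. After a Borel $\mu$-null set is removed, $A_0$ and $A_1$ therefore have disjoint images.

Remove these null sets for all of the countably many pairs. Any two distinct points are separated by some pair, so $\phi$ is one-to-one on the remaining set. ∎

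## D Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $t_0$ be the smallest distance between two observations. Draw $I$ uniformly from $\{1,\ldots,n\}$, then draw $X$ uniformly from $B(x_I,t_0)$. Let $\mu$ be the law of $X$, and let $\phi$ be the map of Corollary 2 with $\nu=U_d$.

Let $J$ index the grid subcube containing $\phi(X)$. Both $I$ and $J$ are uniform, so the matrix $n\Pr(I=i,J=j)$ is doubly stochastic. By Hall's theorem, its positive entries contain a permutation. This gives a bijection $\pi$ and points $y_i\in B(x_i,t_0)$ with $\|\phi(y_i)-\pi(x_i)\|\le\sqrt d/(2m)$.

Let $i\ne j$ and $t=\|x_i-x_j\|\ge t_0$, so that $\|y_i-y_j\|\le3t$. A ball of radius $4t$ is covered by $17^k$ balls of diameter $t$, so $\kappa_\mu(3t)\le17^kn(t)/n$. Corollary 2 gives
$$\|\pi(x_i)-\pi(x_j)\|\le C\{n(t)/n\}^{1/d}+\sqrt d\,n^{-1/d}.$$
The last term can be absorbed because $n(t)\ge1$.

Conversely, any $b\ge2$ grid points have diameter at least $\max(1,b^{1/d}-1)/m\ge b^{1/d}/(2m)$. Apply this to the images of $n(t)$ observations in a set of diameter at most $t$. ∎

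*Proof of Theorem 3.* Put $\Delta=W_\infty(P_n,\widehat\nu)$. Since $\widehat\nu$ has support $\Omega$, every point of $\Omega$ is within distance $\Delta$ of an observation. Hence $W_q(P_r^*,T_\#\mathcal S_r)\le\Delta$.

Apply $T$ to an optimal coupling of $\mathcal S_r$ and $U_k$. The Hölder bound and Jensen's inequality give $W_q(T_\#\mathcal S_r,\widehat\nu)\le CW_q(\mathcal S_r,U_k)^{k/d}$. Finally $W_q(\widehat\nu,P_n)\le\Delta$, and the triangle inequality completes the proof. ∎
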